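\documentclass[12pt, letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sech}{sech}

\title{Ridge Regularization Attains the Exact Minimax Mean Squared Error in Regression with Weak Instruments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper shows that a ridge IV estimator can keep its mean squared error below the textbook asymptotic variance of two-stage least squares (2SLS), in finite samples and at every instrument strength. With $p$ endogenous regressors and normal errors of unknown covariance, the estimator satisfies $\E|Z\Pi(\hat\beta-\beta)|^2<p\sigma_\epsilon^2$ for all coefficients $\beta$ and all first stages $\Pi$. No estimator achieves a smaller constant than $p$. The result covers every just-identified model, and up to $2p+2$ instruments when $p\ge2$. The penalty is built from artificial instruments and needs no tuning. The bound carries over to the Staiger--Stock limit with non-normal errors. With $100p$ or more instruments, no estimator satisfies it.
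\end{abstract}

\section{Introduction}

The precision of an instrumental variable (IV) regression is usually summarized by the asymptotic variance of 2SLS. This number can be far from the mean squared error (MSE). In a just-identified model with normal errors the MSE of 2SLS is infinite, because the estimator divides by a first stage that may be close to zero.

\citet{rajkumar} proposes a ridge penalty as a remedy. His main result, Theorem 5.2, concerns one regressor and one instrument of unit variance, with first-stage coefficient $c/\sqrt n$. It says that if a penalty $\lambda_n$ with $\lambda_n/n\to\lambda_0>0$ is added to the denominator of 2SLS, then $\sqrt n$ times the estimator has a normal limit. The estimator is therefore stable. However, it converges to zero, so its limiting squared error is $\beta^2$ no matter how large $c$ is. Efficiency with strong instruments requires a penalty of a different order.

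We show that a single penalty works at every strength, and that it is exactly optimal in the minimax sense. With one regressor and one instrument, our estimator satisfies
\begin{equation}\label{eq-scalar}
\E(\hat\beta-\beta)^2<\frac{\sigma_\epsilon^2}{\Pi^2\sum_iZ_i^2}
\end{equation}
for all $n\ge5$, all $\beta$, all $\Pi\ne0$ and every nonsingular normal error distribution. The right side is the usual asymptotic variance of 2SLS. With $p$ endogenous regressors the bound becomes
\begin{equation}\label{eq-main}
\E|Z\Pi(\hat\beta-\beta)|^2<p\,\sigma_\epsilon^2 .
\end{equation}
Here the right side is the risk of least squares in an ordinary regression on the $p$ observed regressors $Z\Pi$. We prove that it is also the minimax risk of the IV problem. On this scale, endogeneity and an unknown, possibly singular first stage cost nothing.

Section \ref{sec-lit} reviews earlier work and Section \ref{sec-model} sets out the model. Section \ref{sec-ridge} defines the estimator and collects the tools for its analysis. Section \ref{sec-weak} proves the main result, Theorem \ref{thm-main}, and derives its large-sample counterpart. Section \ref{sec-understand} interprets the penalty and shows that some restriction on the number of instruments is necessary. Section \ref{sec-conc} lists what remains open.

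\section{Literature}\label{sec-lit}

The finite-sample theory of IV estimators is old. \citet{phillips} derives the exact density with several endogenous regressors. \citet{kinal} shows that 2SLS has moments only up to the degree of over-identification. \citet{hillier} study the inverse noncentral Wishart matrix on which these moments depend. \citet{nagar} approximates the MSE for strong instruments, and \citet{fuller} modifies limited information maximum likelihood to obtain finite moments and a better higher-order risk. Our penalty is a randomized relative of Fuller's. Other ridge-type IV estimators are studied by \citet{sengupta} and \citet{fairall}; the latter obtain finite MSE in the scalar weak-instrument limit.

\subsection{Risk with weak instruments}

Strong-instrument expansions do not describe the regime of \citet{staiger}. Unbiased estimation is impossible there when the first stage is unrestricted \citep{hirano}. It is possible when the sign of the first stage is known, but the variance is then infinite \citep{armstrong}.

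Three papers are closest to ours. \citet{chamberlain} obtains finite-sample minimax results for one regressor and a known covariance matrix, treating the coefficient as a point on the unit circle. \citet{xia} give non-asymptotic high-probability bounds for the ordinary IV estimator. \citet{mikusheva} construct estimators that dominate 2SLS in MSE, for one regressor, at least three instruments and a known covariance matrix. We know of no earlier proof that any estimator satisfies \eqref{eq-scalar} or \eqref{eq-main} at all parameter values.

Several of our ingredients are borrowed. Weighting squared error by the first stage goes back to \citet{zellner}. That random instruments pull 2SLS toward least squares is familiar from \citet{bound}. The proofs use the integration by parts of \citet{stein}, the zonal expansion of \citet{james}, and the standard device of conditioning on all regressors but one.

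\section{Model}\label{sec-model}

There are $n$ observations, $p$ endogenous regressors and $k\ge p$ instruments:
\begin{equation}\label{eq-model}
Y=D\beta+\epsilon,\qquad D=Z\Pi+\eta .
\end{equation}
The $n\times k$ matrix $Z$ is fixed and has rank $k$. We write $P_Z$ for the projection on its columns. The parameters $\beta\in\mathbb R^p$ and $\Pi\in\mathbb R^{k\times p}$ are unrestricted. We omit intercepts and exogenous controls; with normal errors, partialling them out only lowers $n$.

Let $\sigma_\epsilon^2$ be the variance of $\epsilon_i$, and let $|\cdot|$ denote the Euclidean or Frobenius norm. The risk of an estimator is
\[
\Risk(\hat\beta)=\E|Z\Pi(\hat\beta-\beta)|^2/\sigma_\epsilon^2 .
\]
This is the MSE weighted by the inverse of the asymptotic variance $\sigma_\epsilon^2(\Pi'Z'Z\Pi)^{-1}$ of 2SLS. For $p=1$ it is the ratio of the MSE to that variance.

\section{Ridge estimation}\label{sec-ridge}

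Draw an $n\times r$ matrix $\tilde Z$ of independent standard normals, independently of the data. Let $\tilde P$ be the projection on the columns of $(I-P_Z)\tilde Z$. Our estimator is
\begin{equation}\label{eq-ridge}
\hat\beta=\arg\min_b\ |P_Z(Y-Db)|^2+\lambda\,|\tilde P(Y-Db)|^2,
\end{equation}
where
\begin{equation}\label{eq-tuning}
(r,\lambda)=\begin{cases}(4,\ 1/2)&\text{if } p=k=1,\\ (2p+2-k,\ 1)&\text{if } p\ge2\text{ and } k\le2p+2.\end{cases}
\end{equation}
We assume $n\ge k+r$. For $p\ge2$, the recipe is to add irrelevant instruments until there are $2p+2$ in all, and then to run 2SLS. One may also average $\hat\beta$ over several draws of $\tilde Z$, or take its expectation over $\tilde Z$ to remove the randomization. By Jensen's inequality, neither step raises the risk.

\subsection{Sampling assumptions}

The exact results use the first assumption below. The large-sample results use the second.

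\begin{assumption}\label{ass-normal}
The rows $(\epsilon_i,\eta_i')$ are iid $\mathcal N(0,\Sigma)$, where $\Sigma$ is positive definite and unknown.
\end{assumption}

\begin{assumption}\label{ass-iid}
The rows $(\epsilon_i,\eta_i')$ are iid from a fixed distribution with mean zero and positive definite covariance $\Sigma$. Further, $Z'Z/n\to Q_Z$, which is positive definite, and $\max_i|Z_i|^2/n\to0$.
\end{assumption}

Our first step removes $\beta$ and $\Sigma$ from the problem. Let $\Lambda=\operatorname{diag}(I_k,\lambda I_r)$. Let $M$ be a $(k+r)\times p$ matrix whose last $r$ rows are zero, and let $X-M$ have independent standard normal entries. Define
\[
G=(X'\Lambda X)^{-1}X'\Lambda,\qquad A=\E|MG|^2,\qquad B=\E\big[(MGM-M)'(MGM-M)\big].
\]

\begin{lemma}[Canonical form]\label{lem-canon}
Under Assumption \ref{ass-normal}, for every $(\beta,\Pi,\Sigma)$ there are such a matrix $M$ and a vector $\theta\in\mathbb R^p$ with
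\[
\Risk(\hat\beta)=\frac{A+\theta'B\theta}{1+|\theta|^2}.
\]
\end{lemma}

\begin{proof}
Regress the reduced-form error on $\eta$ to write $\epsilon+\eta\beta=\eta b_0+\varsigma\xi$. Here $\varsigma>0$, and $\xi\sim\mathcal N(0,I_n)$ is independent of $\eta$. Let $\Sigma_\eta$ be the covariance of $\eta_i$ and put $\theta=\Sigma_\eta^{1/2}(\beta-b_0)/\varsigma$. Then $\sigma_\epsilon^2=\varsigma^2(1+|\theta|^2)$.

Condition on $\tilde Z$. Let $O=[Z(Z'Z)^{-1/2},\tilde O]$, where the columns of $\tilde O$ are an orthonormal basis of the range of $\tilde P$. Take $X=O'D\Sigma_\eta^{-1/2}$ and $M=O'Z\Pi\Sigma_\eta^{-1/2}$, which does not depend on $\tilde Z$. We have $O'(Y-Db_0)/\varsigma=M\theta+O'\xi$, so \eqref{eq-ridge} gives $\Sigma_\eta^{1/2}(\hat\beta-b_0)/\varsigma=G(M\theta+O'\xi)$. Hence
\[
|Z\Pi(\hat\beta-\beta)|^2=\varsigma^2\,|(MGM-M)\theta+MGO'\xi|^2 .
\]
Since $O'\xi$ is standard normal and independent of $X$, the formula follows.
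\end{proof}

We must therefore show that $A<p$ and $B\preceq pI$. The second bound is the harder one.

\subsection{Poisson mixtures}

Given $\mu\ge0$, put $t=\mu^2/2$. For a function $\psi$ on the even integers $s\ge0$, write
\[
\av{\psi}=e^{-t}\sum_{j\ge0}\frac{t^j}{j!}\,\psi(2j).
\]
Shifting the index gives
\begin{equation}\label{eq-shift}
\mu^2\av{\psi(s)}=\av{s\,\psi(s-2)},\qquad 2t\,\frac{d}{dt}\av{\psi(s)}=\av{s\,\psi(s)-s\,\psi(s-2)},
\end{equation}
where any term with a factor $s$ is zero at $s=0$. If $x\sim\mathcal N(\mu,1)$, expanding the factor $e^{\mu x}$ of its density gives the standard identities
\begin{equation}\label{eq-mix}
\E\,\psi(x^2)=\av{\E\,\psi(\chi^2_{s+1})},\qquad \E[\mu x\,\psi(x^2)]=\av{s\,\E\,\psi(\chi^2_{s+1})}.
\end{equation}

\subsection{Two Wishart inequalities}\label{sec-wishart}

In this subsection $X$ is a $(d+m)\times d$ normal matrix with any mean $M$ and independent entries of unit variance, where $m\ge4$. Let $v\sim\mathcal N(0,I_d)$ be independent of $X$. Put
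\begin{gather*}
\Delta=M'M,\quad W=X'X,\quad R=W^{-1},\quad \tau=\tr R,\quad \tau_2=\tr R^2,\\
\alpha=1+v'Rv,\qquad \omega=1/\alpha,\\
U=\tr(\Delta R),\qquad V=\tr\big(\Delta(W+vv')^{-1}\big),\qquad S=U-V=\omega\,v'R\Delta Rv .
\end{gather*}
We have $\E\tau^2<\infty$. This is classical for $M=0$ and $m\ge4$. It extends to any $M$ because the density of $X$ is at most a constant times a centered normal density with variance 2.

The density of $W$ is proportional to $(\det W)^{(m-1)/2}e^{-\tr W/2}L(W)$, where
\[
L(X'X)=\int_{O(d+m)}e^{\tr(M'OX)}\,dO
\]
and $dO$ is the Haar probability measure. We use two published facts about the zonal polynomials $C_\kappa$, which are indexed by partitions $\kappa_1\ge\dots\ge\kappa_d\ge\kappa_{d+1}=0$.
\begin{enumerate}
\item $L(W)$ is a series in the $C_\kappa(\Delta^{1/2}W\Delta^{1/2})$ with positive coefficients (\citealp{james}; \citealp[Theorems 7.4.1 and 10.3.2]{muirhead}).
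\item $C_\kappa(W)$ is a positive multiple of $\int_{O(d)}P_\kappa(O'WO)\,dO$, where $P_\kappa(W)=\prod_{l=1}^d(\det W_{[l]})^{\kappa_l-\kappa_{l+1}}$ and $W_{[l]}$ is the leading $l\times l$ block \citep[Chapter XI]{faraut}.
\end{enumerate}
For lower triangular $T$ we have $P_\kappa(TWT')=P_\kappa(TT')P_\kappa(W)$. Factor $\Delta^{1/2}O=QT'$ with $Q$ orthogonal and $T$ lower triangular. The two facts then show that
\begin{equation}\label{eq-riesz}
L\text{ is a positive mixture, over }(\kappa,Q),\text{ of the functions }W\mapsto P_\kappa(Q'WQ).
\end{equation}
In particular, $L$ is nondecreasing in the positive semidefinite order, so $\nabla L\succeq0$. Differentiating the definition of $L$ along $X\mapsto X(I+\varepsilon N)$, for an arbitrary $d\times d$ matrix $N$, gives $\E[X'M\mid W]=2W\,\nabla\log L$. Therefore
\begin{equation}\label{eq-psd}
\E[J\mid W]\succeq0,\qquad\text{where } J=RX'M .
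\end{equation}

\begin{lemma}[Weighted Stein inequality]\label{lem-stein}
If $f$ is bounded, continuous and nondecreasing, then
\[
\E[f(\alpha)U]\ \ge\ \E\Big[f(\alpha)\big\{d-(m-d-2)\tau-(m-2)\tau^2-(m-4)\tau_2\big\}\Big],
\]
with equality when $f$ is constant.
\end{lemma}

\begin{proof}
By approximation, assume that $f'$ is continuous with compact support. Let $\bar f(X)=\E_vf(\alpha)$, where $\E_v$ averages over $v$ only. Its gradient is $-2XK$, where $K=\E_v[f'(\alpha)Rvv'R]\succeq0$. Changing the signs of the coordinates of $v$ in an eigenbasis of $R$ shows that $K$ commutes with $R$.

For a matrix field $\Phi$, let $\dv\Phi=\sum_{i,l}\partial\Phi_{il}/\partial X_{il}$. Stein's identity says that $\E\tr((X-M)'\Phi)=\E\dv\Phi$. If $x_i'$ is row $i$ of $X$, then $\partial R/\partial X_{il}=-R(e_lx_i'+x_ie_l')R$. This gives
\begin{align*}
\dv(MR)&=-\tr\big((\tau I+R)J\big), & \dv(XR)&=(m-1)\tau,\\
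\dv(\tau XR)&=(m-1)\tau^2-2\tau_2, & \dv(XR^2)&=(m-2)\tau_2-\tau^2 .
\end{align*}
Put $\Theta=(1+\tau)I+R$. We apply Stein's identity to $\bar fMR$ and to $\bar fXR\Theta$. This is legitimate because both fields are continuously differentiable along almost every coordinate line, and they and their derivatives are bounded by a constant times $1+\tau^2$. Since $U=\tr J-\tr((X-M)'MR)$ and $\tr(\Theta J)=\tr\Theta-\tr((X-M)'XR\Theta)$, we obtain
\begin{align*}
\E[\bar fU]&=\E[\bar f\tr(\Theta J)]+2\,\E\tr(KJ),\\
\E[\bar f\tr(\Theta J)]&=\E\big[\bar f\{\tr\Theta-\dv(XR\Theta)\}\big]+2\,\E\tr(K\Theta).
\end{align*}
The expression in braces equals the one in the statement. The two terms containing $K$ are nonnegative, the first by \eqref{eq-psd}. They vanish when $f$ is constant.
\end{proof}

\begin{lemma}[Effect of one noise row]\label{lem-row}
If $H\ge0$ is continuously differentiable on $[0,1]$, then
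\[
\E\big[\{mH(\omega)+2\omega H'(\omega)\}\,S\big]\le\E[H(\omega)\,U].
\]
\end{lemma}

\begin{proof}
It suffices to prove this for each component of the mixture \eqref{eq-riesz}. After a rotation, which replaces $\Delta$ by $Q'\Delta Q$, we may assume that $(W,v)$ has density proportional to
\[
(\det W)^{(m-1)/2}P_\kappa(W)\,e^{-\tr(W+vv')/2}.
\]
Write $W+vv'=TT'$ with $T$ lower triangular, and $v=Tu$. Then $W=T(I-uu')T'$ and $\omega=1-|u|^2$. The Jacobian depends only on $T$, and the density factors. So $u$ is independent of $T$, with density on the unit ball
\[
\rho(u)\propto\omega^{(m-1)/2}\prod_{l=1}^d(1-u_1^2-\dots-u_l^2)^{\kappa_l-\kappa_{l+1}} .
\]
This density is even in each coordinate and vanishes on the boundary. It also satisfies $u_i\partial_i\log\rho\le-(m-1)u_i^2/\omega$. From $\int\partial_i(u_iH\rho)\,du=0$ we get
\[
\E\big[\{(m-1)H+2\omega H'\}\,u_i^2/\omega\big]\le\E H .
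\]
Let $N=T^{-1}\Delta (T')^{-1}\succeq0$, so that $V=\tr N$ and $S=u'Nu/\omega$. Multiply the last display by $N_{ii}$ and sum over $i$. The off-diagonal terms of $u'Nu$ contribute nothing, by symmetry. Hence $\E[\{(m-1)H+2\omega H'\}S]\le\E[HV]$. Now add $\E[HS]$ to both sides.
\end{proof}

\section{Mean squared error with weak instruments}\label{sec-weak}

We now bound the quantities $A$ and $B$ of Lemma \ref{lem-canon}. The cases $p=1$, $p=2$ and $p\ge3$ are taken in turn.

\subsection{One endogenous regressor}

\begin{proposition}\label{prop-one}
If $p=k=1$, then $A<1$ and $B<1$.
\end{proposition}

\begin{proof}
By symmetry take $M=\mu e_1$ with $\mu\ge0$. Then $X'\Lambda X=x^2+\zeta$, where $x\sim\mathcal N(\mu,1)$ and $\zeta\sim\frac12\chi^2_4$ are independent. Thus
\[
A=\mu^2\,\E\frac{x^2+\zeta/2}{(x^2+\zeta)^2},\qquad B=\mu^2\,\E\Big(1-\frac{\mu x}{x^2+\zeta}\Big)^2 .
\]
Let $I_j(s)=\E(\chi^2_{s+1}+\zeta)^{-j}$ and $I_*(s)=\frac12\E[\zeta(\chi^2_{s-1}+\zeta)^{-2}]$. Use \eqref{eq-shift}, \eqref{eq-mix} and the identity $\E[\chi^2_\nu\psi(\chi^2_\nu)]=\nu\,\E\psi(\chi^2_{\nu+2})$. They give $A=\av{a}$ and $B=\av{b}$, where $a(0)=b(0)=0$ and
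\[
\frac{a(s)}{s}=(s-1)I_2(s)+I_*(s),\qquad \frac{b(s+2)}{s+2}=1-2sI_1(s)+s(s-1)I_2(s).
\]

Write $y^{-j}=\int_0^\infty\ell^{j-1}e^{-\ell y}d\ell$ for $j=1,2$, note that $\E e^{-\ell\zeta}=(1+\ell)^{-2}$, and substitute $1+2\ell=e^{2u}$. With $T=\tanh u$ and $[\psi]_s=\int_0^\infty e^{-su}\psi(T)\sech u\,du$, we find
\[
I_1(s)=[1-T]_s,\qquad I_2(s)=[T]_s,\qquad I_*(s)=[T+T^2]_s .
\]
Integration by parts gives $s[\psi]_s=\psi(0)+[(1-T^2)\psi'-T\psi]_s$. Consequently
\[
a(s)=s\,[1-T^2]_s,\qquad b(s)=s\,[(1-3T)(1-2T^2)]_{s-2}\qquad(s\ge2).
\]
The first formula reads $a(s)=s\int_0^\infty e^{-su}\sech^3u\,du<1$. So $A<1$.

In the second formula, substitute $T=\sin\vartheta$. Then $\sech u\,du=d\vartheta$ and $e^{-2u}=(1-T)/(1+T)$. The integrals of $(1+\sin\vartheta)^{-1}$ and $(1+\sin\vartheta)^{-2}$ over $[0,\pi/2]$ are $1$ and $2/3$, and we get
\[
b(2)=2,\qquad b(4)=32\pi-100<0.54,\qquad b(6)=830-264\pi<0.62 .
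\]
For general $s\ge2$,
\[
\frac{b(s)-1}{s}=\int_0^\infty e^{-su}\{K(u)-1\}\,du,\qquad K(u)=e^{2u}(1-3T)(1-2T^2)\sech u .
\]
For $T\le1/3$ we have $K\le(1+T)(1-3T)/(1-T)\le1$. For $1/3\le T\le1/\sqrt2$ we have $K\le0$. After that, $K$ increases to infinity. So $K-1$ changes sign once, from negative to positive, at some $u_0$. It follows that $e^{su_0}(b(s)-1)/s$ decreases in $s$, and hence $b(s)<1$ for all $s\ge4$. Therefore
\[
e^t(1-B)\ge1-t+0.23\,t^2+0.06\,t^3 .
\]
This is positive for $t\le1$. For $t\ge1$ it is at least $1-t+0.29\,t^2>0$.
\end{proof}

\subsection{Several endogenous regressors}

Let $p\ge2$, and put $q=p-1$ and $m=p+2=q+3$. Now $X$ has $2p+2$ rows and $G=(X'X)^{-1}X'$. Lemma \ref{lem-stein}, with $d=p$ and $f=1$, gives at once
\begin{equation}\label{eq-A}
A=p-\E\Big[p\,\{\tr(X'X)^{-1}\}^2+(p-2)\tr(X'X)^{-2}\Big]<p .
\end{equation}

To study $B$, rotate rows and columns so that $M$ is diagonal. Changing the signs of row $j$ and column $j$ together preserves the law of $X$, so $B$ is diagonal too. The order of the diagonal is arbitrary, so it is enough to prove $B_{11}\le p$.

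Write $M=[\gamma e_1,M_2]$ and $X=[x,X_2]$. Let $v'$ be the first row of $X_2$, which has mean zero. The other rows of $X_2$ form a $(q+m)\times q$ matrix. From now on the notation of Section \ref{sec-wishart} refers to this matrix and to $v$, with $d=q$ and $\Delta=M_2'M_2$. Poisson averages are taken at the random value
\[
\mu^2=\gamma^2\omega .
\]
Define
\[
c(s)=\frac{s(s-1)}{(s+q)(s+q+2)},\qquad h(s)=1-\frac{2s}{s+q+2}+c(s)=\frac{s+q(q+2)}{(s+q)(s+q+2)},
\]
and $g(s)=s\,h(s-2)-1$. Thus $g(0)=-1$ and
\[
g(s)=\frac{q^2s-q(q-2)}{(s+q)(s+q-2)}\qquad(s\ge2).
\]

\begin{lemma}[Removing one regressor]\label{lem-column}
$B_{11}=\E\big[\av{1+g}(\alpha+S)+\av{c}V\big]$.
\end{lemma}

\begin{proof}
Let $(z_1,z_2)=G\gamma e_1\in\mathbb R\times\mathbb R^q$ be the least squares coefficients of $\gamma e_1$ on $[x,X_2]$. Since $e_1'M_2=0$,
\[
B_{11}=\E\big[\gamma^2(1-z_1)^2+|M_2z_2|^2\big].
\]
Condition on $X_2$. Put $G_2=(X_2'X_2)^{-1}X_2'$, $P=I-X_2G_2$ and $w=x-\gamma e_1$. Partitioned regression gives
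\[
z_1=\frac{\gamma\,x'Pe_1}{x'Px},\qquad z_2=(1-z_1)\gamma G_2e_1-z_1G_2w .
\]
The vector $G_2w$ has mean zero and covariance $(W+vv')^{-1}$. It is independent of $Pw$, and hence of $z_1$. Also $G_2e_1=\omega Rv$, so $|M_2G_2e_1|^2=\omega S$. The conditional expectation of the loss is therefore
\[
\mu^2\,\E[(1-z_1)^2\mid X_2]\,(\alpha+S)+\E[z_1^2\mid X_2]\,V .
\]
The vector $Px$ is normal with identity covariance on a space of dimension $q+4$. Its mean has squared length $\gamma^2e_1'Pe_1=\mu^2$. By \eqref{eq-mix} and \eqref{eq-shift},
\[
\E[z_1\mid X_2]=\Big\langle\frac{s}{s+q+2}\Big\rangle,\qquad
\E[z_1^2\mid X_2]=\mu^2\Big\langle\frac{s+1}{(s+q+2)(s+q+4)}\Big\rangle=\av c .
\]
So $\mu^2\,\E[(1-z_1)^2\mid X_2]=\mu^2\av h=\av{1+g}$.
\end{proof}

\begin{proposition}\label{prop-two}
If $p=2$, then $B_{11}\le2$.
\end{proposition}

\begin{proof}
Here $g(s)=1/(s-1)$ and $1-c(s)=(5s+3)/\{(s+1)(s+3)\}$. We first show that
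\begin{equation}\label{eq-two}
\av g\le\bar g:=\min\{1/3,\ \av{1-c}/2\}.
\end{equation}
Both $1/3-g(s)$ and $(1-c(s))/2-g(s)$ are positive for $s\ge6$. Keeping only the terms with $s\le8$,
\begin{align*}
e^t\av{\tfrac13-g}&\ge\frac43-\frac{2t}3+\frac{t^3}{45}+\frac{t^4}{126},\\
e^t\av{\tfrac{1-c}2-g}&\ge\frac32-\frac{17t}{30}-\frac{t^2}{420}+\frac{13t^3}{1260}+\frac{103t^4}{33264}.
\end{align*}
The first polynomial is positive for $t\le2$. For $t\ge2$, its last two terms sum to at least $t^3/27\ge t-2$. In the second polynomial, the first three terms have a positive sum for $t\le5/2$. For $t\ge5/2$, the last three sum to at least $t^3/60\ge(34t-77)/60$. This proves \eqref{eq-two}.

Now $W$ is a scalar and $S=(\alpha-1)V$. Let $j/2$ be Poisson with mean $\Delta/2$, so that $W\sim\chi^2_{j+5}$ given $j$. Given $j$, the sum $W+v^2\sim\chi^2_{j+6}$ is independent of $\omega\sim\mathrm{Beta}(\frac{j+5}2,\frac12)$. Let $\E_j$ denote expectation under $\omega\sim\mathrm{Beta}(\frac{j+3}2,\frac12)$. The form of the beta density and the index shift in \eqref{eq-shift} give, for $\psi\ge0$,
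\[
\E[\alpha\psi(\omega)]=\E\Big[\frac{j+4}{j+3}\,\E_j\psi\Big],\qquad \E[V\psi(\omega)]=\E\Big[\frac j{j+2}\,\E_j\psi\Big].
\]
We also have $\E_j(\alpha-1)=1/(j+1)$ and, for $j\ge2$, $\E_j(\alpha-1)^2=3/(j^2-1)$.

Substitute in Lemma \ref{lem-column}, and use $\av g\le\bar g$, $\av c\le1-2\bar g$ and $0\le\bar g\le1/3$. This gives
\[
B_{11}-2\le\E\Big[d_j-\frac2{(j+1)(j+3)}\Big],\qquad d_j=\frac13\,\E_j\Big(\frac{j+4}{j+3}+\frac{j(\alpha-3)}{j+2}\Big)_+ .
\]
We have $d_0=4/9<2/3$ and $d_2=11/90<2/15$. For $j\ge4$, use $\frac{j+4}{j+3}\le\frac74\cdot\frac j{j+2}$ and $(\alpha-\frac54)_+\le(\alpha-1)^2$ to get
\[
d_j\le\frac{j}{(j+2)(j^2-1)}\le\frac2{(j+1)(j+3)} .\qedhere
\]
\end{proof}

For $p\ge3$ we need one more scalar inequality. Put
\[
a_q=\frac{q(q+3)}{q+1},\qquad F(s)=\frac{a_q}{s+q+2},\qquad \varphi(x)=qx-\frac p2x^2,\qquad f=\min\{\av F,\tfrac12\}.
\]

\begin{lemma}\label{lem-scalar}
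If $q\ge2$, then $\av g\le\varphi(f)$ for every $\mu$.
\end{lemma}

\begin{proof}
Let $\delta(s)=\varphi(\min\{F(s),\frac12\})-g(s)$. The function $x\mapsto\varphi(\min\{x,\frac12\})$ is concave, so by Jensen's inequality it suffices to show $\av\delta\ge0$. Clearly $\delta(0)>0$. Let $s\ge2$ and put $y=s+q+2$.

\emph{Case 1: $F(s)\le\frac12$ and $y\ge11$.} Clearing denominators,
\begin{align*}
\frac{p\,y^2(y-2)(y-4)}{q^2}\,\delta(s)&=m\Big(y-\frac m2\Big)(y-2)(y-4)-(m-2)\Big(y-m+\frac2q\Big)y^2\\
&=\Big(2y-2-\frac2q\Big)y^2+\frac{m^2}2(y^2+6y-8)-8my(y-1).
\end{align*}
Use $2/q\le1$, and then minimize over real $m$. The expression is at least
\[
y^2\Big\{2y-3-\frac{32(y-1)^2}{y^2+6y-8}\Big\}=y^2\,\frac{y(2y-3)(y-10)-8}{y^2+6y-8}>0 .
\]

\emph{Case 2: $F(s)\ge\frac12$ and $q\ge3$.} Let $\varphi_0=\varphi(\frac12)=(3q-1)/8$ and $z=s+q-1$. Then
\[
(z^2-1)\,\delta(s)=\varphi_0z^2-q^2z+q^3-2q-\varphi_0 .
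\]
For $q=3$ this is $(z-4)(z-5)$, which is nonnegative at integers. For $q\ge4$ the discriminant is negative, because $4\varphi_0(q^3-2q-\varphi_0)\ge\frac{11q}8\cdot\frac{13q^3}{16}>q^4$.

These two cases settle $q\ge3$. Indeed, $F(s)<\frac12$ means $y>2a_q$. For $q\ge4$ we have $2a_q>11$. For $q=3$ we have $2a_q=9$, and $y$ is odd.

It remains to treat $q=2$. Case 1 covers $s\ge8$. The values of $\delta$ at $s=0,2,\dots,10$ are $\frac{13}8,-\frac38,-\frac3{32},0,\frac{43}{1080},\frac{17}{294}$. So
\[
e^t\av\delta\ge\frac{13}8-\frac{3t}8-\frac{3t^2}{64}+\frac{t^4}{640}+\frac{t^5}{2100}.
\]
For $t\le3$, the first three terms have a positive sum. For $t\ge3$, the last two sum to at least $t^4/340\ge(32t^2-256)/340$. The polynomial is then at least $0.87-0.375\,t+0.047\,t^2$, which has no real root.
\end{proof}

\begin{proposition}\label{prop-three}
If $p\ge3$, then $B_{11}\le p$.
\end{proposition}

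\begin{proof}
We eliminate $S$, then $U$, then $v$ from Lemma \ref{lem-column}. What is left is a quadratic inequality.

\emph{Step 1.} Put $a'=2q+4-a_q=q+2+2/(q+1)$ and
\[
H_0(s)=1-c(s)-F(s)=\frac{a'}{s+q+2}-h(s).
\]
Then $H_0\ge0$, because $h(s)\le(q+2)/(s+q+2)$. We have the identities
\[
\frac{s+m}{s+q+2}-\frac s{s+q}=\frac1{s+q+2}+\frac q{s+q},\qquad (s+m)h(s)-c(s)=\frac{q(q+1)}{s+q}+\frac{2q+4}{s+q+2}.
\]
Together with $s\,h(s-2)=1+g(s)$, they give
\[
(s+m)H_0(s)-sH_0(s-2)-\{1+g(s)-c(s)\}=a_q\Big(\frac1{s+q}-\frac1{s+q+2}\Big)\ge0 .
\]
Let $H(\omega)=\av{H_0}$. By \eqref{eq-shift}, $mH+2\omega H'\ge\av{1+g-c}$. Lemma \ref{lem-row} now gives $\E[\av{1+g-c}S]\le\E[HU]$. Since $V=U-S$, Lemmas \ref{lem-column} and \ref{lem-scalar} yield
\[
B_{11}\le\E\big[\av{1+g}\alpha+(1-\av F)U\big]\le\E\big[(1+\varphi(f))\alpha+(1-f)U\big].
\]

\emph{Step 2.} The sequence $F(s)$ decreases and $\mu^2=\gamma^2/\alpha$. So $f$ is a nondecreasing function of $\alpha$. Let $\Gamma=p\tau^2+(q-1)\tau_2$. Lemma \ref{lem-stein} gives $\E U=\E[q-\tau-\Gamma]$ and $\E[fU]\ge\E[f(q-\tau-\Gamma)]$. As $\E\alpha=1+\E\tau$,
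\[
B_{11}-p\le\E\big[\varphi(f)\alpha-f(q-\tau)-(1-f)\Gamma\big].
\]

\emph{Step 3.} The function $\mu^2\av F=a_q\av{s/(s+q)}$ increases with $\mu$. Hence $f/\alpha$ is nonincreasing in $\alpha$, and so is $\varphi(f)/\alpha=(f/\alpha)(q-pf/2)$. Thus $\varphi(f)/\alpha$ and $\alpha$ have nonpositive covariance under any law of $v$. Apply this to the normal law reweighted by $\alpha$:
\[
\E_v[\varphi(f)\alpha]\le\E_v[\varphi(f)]\,\frac{\E_v\alpha^2}{\E_v\alpha}=\E_v[\varphi(f)]\Big(1+\tau+\frac{2\tau_2}{1+\tau}\Big).
\]
With $w=1-f/2$, we conclude that $B_{11}-p\le\E\Psi$, where
\[
\Psi=-\frac p2f^2+pfw\tau+\frac{2\varphi(f)\tau_2}{1+\tau}-(1-f)\{p\tau^2+(q-1)\tau_2\}.
\]

\emph{Step 4.} We show that $\Psi\le0$ whenever $0\le f\le\frac12$. Since $\Psi$ is affine in $\tau_2\in[0,\tau^2]$, it suffices to check the endpoints. At $\tau_2=0$,
\[
\Psi=-p\{f^2/2-fw\tau+(1-f)\tau^2\}\le0,
\]
because $w^2\le1\le2(1-f)$. At $\tau_2=\tau^2$, use $2\tau^2/(1+\tau)\le\tau(1+\tau)/2$ and $0\le\varphi(f)\le qfw\le qf$. This gives
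\[
\Psi\le-\frac p2f^2+\Big(p+\frac q2\Big)wf\tau-\frac q2(4-5f)\tau^2 .
\]
The right side is nonpositive if $(p+q/2)^2w^2\le pq(4-5f)$. The inequality $(p+q/2)^2\le\frac83pq$ is equivalent to $(5q+6)(q-2)\ge0$. The inequality $\frac83w^2\le4-5f$ holds at $f=0$ and at $f=\frac12$, and so in between by convexity. This completes the proof.
\end{proof}

\subsection{The minimax risk}

We can now state the main result.

\begin{theorem}[Exact minimaxity of ridge IV]\label{thm-main}
Let $p=k=1$, or let $2\le p\le k\le2p+2$. Let $\hat\beta$ be defined by \eqref{eq-ridge} and \eqref{eq-tuning}, with $n\ge k+r$. Under Assumption \ref{ass-normal},
\[
\E|Z\Pi(\hat\beta-\beta)|^2<p\,\sigma_\epsilon^2\qquad\text{for all }\beta,\ \Pi,\ \Sigma .
\]
The same holds for averages of $\hat\beta$ over $\tilde Z$. Moreover,
\[
\inf_{\tilde\beta}\ \sup_{\beta,\Pi,\Sigma}\Risk(\tilde\beta)=p,
\]
where the infimum is over all estimators, randomized or not.
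\end{theorem}

\begin{proof}
Equation \eqref{eq-A} and Propositions \ref{prop-one}--\ref{prop-three} show that $A<p$ and $B\preceq pI$. Lemma \ref{lem-canon} gives the upper bound, and Jensen's inequality extends it to averages.

The lower bound is the usual Bayes argument. Take $\Sigma=I$ and $\Pi=a\Pi_0$, where $\Pi_0'Z'Z\Pi_0=I_p$. Give $\beta$ the prior $\mathcal N(0,I_p)$. The law of $D$ does not involve $\beta$, and $Y\mid D\sim\mathcal N(D\beta,I)$. So the posterior covariance is $(D'D+I)^{-1}$, and the Bayes risk is $a^2\,\E\tr(D'D+I)^{-1}$. As $a\to\infty$ we have $D'D/a^2\to I_p$. By Fatou's lemma, the lower limit of the Bayes risk is at least $p$.
\end{proof}

When $p\ge2$ and $k=2p+2$, no instruments are added. In that case the theorem says that ordinary 2SLS is exactly minimax.

\subsection{Staiger--Stock asymptotics}

In large samples normality can be dropped, and the same penalty serves in both asymptotic regimes.

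\begin{theorem}\label{thm-asym}
Fix $p$ and $k$ as in Theorem \ref{thm-main}. Let $\hat\beta$ be defined by \eqref{eq-ridge} and \eqref{eq-tuning}, and let Assumption \ref{ass-iid} hold.
\begin{enumerate}
\item If $\Pi=C/\sqrt n$ for any fixed matrix $C$, then $\hat\beta\stackrel d\to\hat\beta_\infty$, where
\[
\E\big[(\hat\beta_\infty-\beta)'C'Q_ZC(\hat\beta_\infty-\beta)\big]<p\,\sigma_\epsilon^2 .
\]
\item If $\Pi$ is fixed and has rank $p$, then $\sqrt n(\hat\beta-\beta)\stackrel d\to\mathcal N\big(0,\sigma_\epsilon^2(\Pi'Q_Z\Pi)^{-1}\big)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $O$ as in the proof of Lemma \ref{lem-canon}. The matrix $[Z,\tilde Z]/\sqrt n$ has Gram matrix tending to $\operatorname{diag}(Q_Z,I_r)$ and largest row norm tending to zero, both in probability. So the largest row norm of $O$ tends to zero in probability. By the Lindeberg--Feller theorem, applied conditionally on $\tilde Z$, the matrix $O'[\epsilon,\eta]$ converges in distribution to one with iid $\mathcal N(0,\Sigma)$ rows. Also,
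\[
\hat\beta-\beta=(X_n'\Lambda X_n)^{-1}X_n'\Lambda O'\epsilon,\qquad X_n=\begin{pmatrix}(Z'Z)^{1/2}\Pi\\0\end{pmatrix}+O'\eta .
\]
In the first case, $(Z'Z)^{1/2}\Pi\to Q_Z^{1/2}C$, and the limit of $X_n$ has full rank almost surely. By continuous mapping, $\hat\beta$ converges to the estimator in a normal model with $Z'Z=Q_Z$ and $\Pi=C$. Theorem \ref{thm-main} applies to that model. In the second case, $X_n/\sqrt n$ converges in probability to $Q_Z^{1/2}\Pi$ stacked on zeros, and Slutsky's theorem gives the result.
\end{proof}

Consider the setting of \citet{rajkumar}, where $p=k=1$, $Q_Z=1$ and $C=c\ne0$. The limit of our estimator has MSE below $\sigma_\epsilon^2/c^2$ for every $\beta$. The limit in his Theorem 5.2 has squared error $\beta^2$. That is smaller when $\beta$ is near zero, but it exceeds our bound as soon as $|c\beta|>\sigma_\epsilon$, and the ratio is unbounded.

\section{Understanding the estimator}\label{sec-understand}

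\subsection{Interpretation of the penalty}

The estimator adds the positive semidefinite matrix $\lambda D'\tilde PD$ to the denominator $D'P_ZD$ of 2SLS. Since $\tilde PZ=0$, this matrix equals $\lambda\eta'\tilde P\eta$ and has mean $\lambda r\Sigma_\eta$. The penalty is thus on the scale of the first-stage noise, although $\Sigma$ is never estimated. It is negligible in directions where the first stage is strong, and it matters in directions where the first stage is weak.

Suppose $k=p$, and replace $\tilde P$ in \eqref{eq-ridge} by its mean $r(I-P_Z)/(n-k)$. The result is the estimator of \citet{fuller} with constant $\lambda r$. Our proof does not cover that variant, because it treats the penalty as a set of extra rows in a least squares problem.

\subsection{The number of instruments}

Theorem \ref{thm-main} allows a number of instruments proportional to $p$. The next result shows that this is the right order.

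\begin{proposition}\label{prop-many}
Under Assumption \ref{ass-normal}, if $k\ge100p$, then every estimator satisfies
\[
\sup_{\beta,\Pi,\Sigma}\Risk(\tilde\beta)>\sqrt{kp}/10\ge p .
\]
\end{proposition}

\begin{proof}
We use Assouad's hypercube method. Let $\beta$ be uniform on $\{\pm p^{-1/2}\}^p$. Choose $\Sigma$ so that the reduced-form errors $(\eta_i',\epsilon_i+\eta_i'\beta)$ are standard normal. Then $\sigma_\epsilon^2=2$. The statistic $(Z'Z)^{-1/2}Z'[D,Y]$ is sufficient, and equals $N=(Z'Z)^{1/2}[\Pi,\Pi\beta]$ plus standard normal noise.

Let $u=(-\beta',1)'/\sqrt2$ and $a=\sqrt{p/(2k)}$. Given $\beta$, draw the rows of $N$ independently from $\mathcal N(0,a(I-uu'))$. This defines a prior on $\Pi$, because $Nu=0$. Given $\beta$ and the data, each row of $N$ has covariance $\frac a{1+a}(I-uu')$. The loss is $|Nz|^2/2$ with $z=((\tilde\beta-\beta)',0)'$, and $(u'z)^2\le|z|^2/2$. So the average risk is at least
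\[
\frac{ka}{4(1+a)}\,\E|\tilde\beta-\beta|^2 .
\]

Given $\beta$ alone, the $k$ observed rows are iid $\mathcal N(0,(1+a)I-auu')$. Let $f_+$ and $f_-$ be their joint densities at two values of $\beta$ that differ in one coordinate. The corresponding vectors $u$ have inner product $1-1/p$. Hence the Kullback--Leibler divergence is
\[
\mathrm{KL}=\frac{ka^2}{2(1+a)}\{1-(1-1/p)^2\}\le\frac{ka^2}p=\frac12 .
\]
Even if the other coordinates are revealed, the expected squared error in this coordinate is at least
\[
\frac1p\int\frac{2f_+f_-}{f_++f_-}\ge\frac1p\Big(\int\sqrt{f_+f_-}\Big)^2\ge\frac{e^{-\mathrm{KL}}}p,
\]
by the Cauchy--Schwarz and Jensen inequalities. Thus $\E|\tilde\beta-\beta|^2\ge e^{-1/2}$. The average risk is at least $e^{-1/2}\sqrt{kp}/\{4\sqrt2(1+a)\}$, which exceeds $\sqrt{kp}/10$ when $a\le1/\sqrt{200}$.
\end{proof}

\section{Conclusion}\label{sec-conc}

We have shown that a ridge penalty turns the asymptotic variance of 2SLS into a finite-sample bound on risk, valid at every instrument strength. The constant in the bound cannot be improved. The result covers all just-identified models, and up to $2p+2$ instruments when $p\ge2$.

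Several questions remain. We have not determined whether the minimax risk equals $p$ for $2p+2<k<100p$, or for $p=1$ and $2\le k\le4$. For $p\ge2$ our bound concerns the total weighted error, not each coefficient separately. The exact results assume normal, homoskedastic errors, and Theorem \ref{thm-asym} bounds the risk of the limit distribution without asserting convergence of moments. Finally, we make no claim of admissibility, and it would be useful to find minimax estimators that cannot be improved at any parameter value.

\end{document}
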